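\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hK}{\widehat K}
\newcommand{\hE}{\widehat E}
\allowdisplaybreaks

\title{The Exact Step Size Condition for Two-Step and Multi-Step Inertial Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines all sequences of proximal parameters $\lambda_n>0$ for which an $m$-step inertial proximal point algorithm converges weakly to a solution of every solvable maximal monotone inclusion in Hilbert spaces. It covers every choice of constant inertial coefficients for which such convergence holds with a constant proximal parameter. The coefficients determine an integer $r\ge1$, and the necessary and sufficient condition is $\sum_n(\lambda_n^{2r}+|\Delta^{r-1}\lambda_n|^2)=\infty$, where $\Delta$ is the backward difference. In the two-step region of Iyiola and Shehu this is the Br\'ezis--Lions condition $\sum_n\lambda_n^2=\infty$. For critical coefficients, oscillation of the parameters can restore convergence. We also obtain a non-asymptotic residual bound and give applications to convex minimization and the proximal method of multipliers.
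\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $A:H\to2^H$ be maximal monotone, with resolvents $J_\lambda^A=(I+\lambda A)^{-1}$, $\lambda>0$. We are concerned with the problem
\begin{equation}\label{incl}
\text{find } x\in H \text{ such that } 0\in A(x),
\end{equation}
whose solution set $A^{-1}(0)$ is assumed to be nonempty.

\medskip\noindent
\textbf{Related works.}
Rockafellar \cite{Roc} proved that the proximal point algorithm (PPA) $x_n=J^A_{\lambda_n}(x_{n-1})$ converges weakly to a solution of \eqref{incl} if $\inf_n\lambda_n>0$. Br\'ezis and Lions \cite{BL} weakened this hypothesis to
\begin{equation}\label{BLc}
\sum_n\lambda_n^2=\infty,
\end{equation}
which a plane rotation shows to be necessary. A recent stochastic extension, with rates, is given in \cite{CM}.

Alvarez and Attouch \cite{AA} added an inertial term $\theta(x_n-x_{n-1})$ and obtained weak convergence for $0\le\theta<1/3$ and $\inf_n\lambda_n>0$. Relaxed and inexact versions are studied in \cite{AC,BC,MFP}, and methods with longer memory in \cite{CG,Dong}. Iyiola and Shehu \cite{IS} proved weak convergence of the two-step method
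\begin{equation}\label{two}
x_{n+1}=J^A_\lambda\big(x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2})\big)
\end{equation}
for a constant $\lambda>0$, without any summability hypothesis on the iterates, provided that
\begin{equation}\label{ISreg}
0\le\theta<\frac13,\qquad \frac{3\theta-1}{3+4\theta}<\delta\le0.
\end{equation}
A splitting method with the same extrapolation appears in \cite{IJS}. Schemes such as \eqref{two} are also linear multistep methods, for which Dahlquist's theory of G-stability \cite{Dah,BaC} supplies quadratic Lyapunov functions. See Nevanlinna \cite{Nev} for multistep approximation of nonlinear contraction semigroups.

\medskip\noindent
\textbf{The difficulty with small proximal parameters.}
A proximal step produces an element $a_n\in A(x_n)$. The usual energy estimate gives $\sum_n\lambda_n^2\|a_n\|^2<\infty$. If $\inf_n\lambda_n>0$, then $a_n\to0$ and every weak cluster point is a solution; this is how the lower bound is used in \cite{AA} and \cite[Section 4.3]{MFP}. Under \eqref{BLc} the estimate gives only $\liminf_n\|a_n\|=0$, which does not identify all weak cluster points in infinite dimensions. For the PPA one concludes because $\|a_n\|$ is nonincreasing, but inertia destroys this monotonicity. At critical coefficients, such as $\theta=1/3$ and $\delta=0$, even the estimate $\sum_n\lambda_n^2\|a_n\|^2<\infty$ fails.

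\medskip\noindent
\textbf{Our contribution.}
We allow any number of inertial terms and arbitrary positive $\lambda_n$. Our hypothesis on the inertial coefficients is necessary already for constant $\lambda_n$. Under it, Theorem \ref{main} shows that weak convergence holds for all problems \eqref{incl} if and only if
\[
\sum_n\big(\lambda_n^{2r}+|\Delta^{r-1}\lambda_n|^2\big)=\infty,
\]
where $r$ is an integer computed from the coefficients. In particular:
\begin{itemize}
\item The theorem of \cite{IS} holds with variable parameters exactly under \eqref{BLc}. The same is true in an explicit open region containing \eqref{ISreg}, which includes the constant coefficients of \cite{AA}.
\item On a segment of the line $3\theta+5\delta=1$, the exact condition is
$\sum_n(\lambda_n^4+|\lambda_n-\lambda_{n-1}|^2)=\infty$.
\item At $(\theta,\delta)=(1/2,-1/10)$, it is
$\sum_n(\lambda_n^6+|\lambda_n-2\lambda_{n-1}+\lambda_{n-2}|^2)=\infty$.
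\end{itemize}
The energy identity that we start from is Dahlquist's, and we claim no novelty for it or for the associated condition on the coefficients. The contribution is the step size criterion. Its proof replaces the monotonicity of $\|a_n\|$ by an estimate for averages of the iterates, with weights generated by the inertial scheme itself.

\medskip\noindent
\textbf{Outline.}
Section \ref{pre} collects the tools. Section \ref{res} states the method and proves the criterion and the residual bound. Applications are in Section \ref{app}, explicit examples in Section \ref{ill}, and final remarks in Section \ref{con}.

\section{Preliminaries}\label{pre}

Intervals of indices consist of integers. For a sequence $f=(f_n)$ we write $Sf_n=f_{n-1}$ and $\Delta=I-S$. The $\ell^\gamma$ norm of $(\|f_n\|)$ is denoted by $\|f\|_\gamma$ when taken over $\mathbb Z$, and by $\|f\|_{\gamma,\cI}$ when taken over $\cI$. The exponent $2r/0$ means $\infty$. Any bilinear product satisfies the Leibniz rule
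\begin{equation}\label{leib}
\Delta^j(fg)=\sum_{l=0}^j\binom jl(\Delta^lf)(S^l\Delta^{j-l}g).
\end{equation}

\begin{dfn}
The residual of $x\in H$ is $R(x):=\|x-J_1^A(x)\|$.
\end{dfn}

If $a\in A(x)$, then $x=J_1^A(x+a)$, and so $R(x)\le\|a\|$. The next lemma combines Opial's lemma with the demiclosedness of $I-J_1^A$; see \cite{BCbook}.

\begin{lem}\label{opial}
If $R(x_n)\to0$ and $\lim_n\|x_n-x^*\|$ exists for every $x^*\in A^{-1}(0)\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $A^{-1}(0)$.
\end{lem}

The following identity is checked by expansion. For nonnegative weights it underlies the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{BSS}.

\begin{lem}\label{transp}
Let finitely many real numbers $t_k$ have sum $1$, let $\xi_k,\zeta_k\in H$, and put $p=\sum_kt_k\xi_k$ and $b=\sum_kt_k\zeta_k$. For all $v,w\in H$,
\[
\sum_kt_k\ip{\xi_k-v}{\zeta_k-w}=\ip{p-v}{b-w}+\sum_{l<k}t_kt_l\ip{\xi_k-\xi_l}{\zeta_k-\zeta_l}.
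\]
\end{lem}

\begin{lem}[Fej\'er--Riesz]\label{FR}
A nonnegative cosine polynomial of degree $d\ge1$ equals $|U(e^{\ii t})|^2$ for a real polynomial $U$ of degree $d$ with no zeros in the open unit disc.
\end{lem}

We also need the Gagliardo--Nirenberg inequality for sequences. The proof uses maximal functions, as in \cite{MS}.

\begin{lem}\label{GN}
Let $0<j<k$ be integers, let $\alpha,\beta\in(1,\infty]$, and let $1/\gamma=(1-j/k)/\alpha+(j/k)/\beta$. If $f\in\ell^\alpha(\mathbb Z;H)$ and $\Delta^kf\in\ell^\beta(\mathbb Z;H)$, then
\[
\|\Delta^jf\|_\gamma\le C\|f\|_\alpha^{1-j/k}\|\Delta^kf\|_\beta^{j/k},\qquad C=C(k,\alpha,\beta).
\]
\end{lem}

\begin{proof}
For an integer $h\ge1$ let $B=h^{-1}\sum_{i=0}^{h-1}S^i$ and $B_1=h^{-2}\sum_{i=0}^{h-1}(h-1-i)S^i$. Then $\Delta B=h^{-1}(I-S^h)$ and $I-B=h\Delta B_1$. Choose polynomials $\pi_1,\pi_2$ with $z^k\pi_1(z)+(1-z)^k\pi_2(z)=1$. We obtain
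\[
\Delta^j=h^{-j}\big[(I-S^h)^jB^{k-j}\pi_1(B)\big]+h^{k-j}\big[B_1^{k-j}(I-B)^j\pi_2(B)\big]\Delta^k.
\]
Each bracket contains a factor $B$ or $B_1$, so it is a convolution whose kernel is supported in $[0,Ch]$ and bounded by $C/h$. With $f_n^*=\sup_{h\ge1}h^{-1}\sum_{i=0}^{h-1}\|f_{n-i}\|$, this gives
\[
\|\Delta^jf_n\|\le C\big(h^{-j}f_n^*+h^{k-j}(\Delta^kf)_n^*\big).
\]
Since $(\Delta^kf)^*\le Cf^*$, the infimum over integers $h\ge1$ is at most $C(f^*_n)^{1-j/k}((\Delta^kf)_n^*)^{j/k}$. Now apply H\"older's inequality and the Hardy--Littlewood maximal theorem.
\end{proof}

\section{Main Results}\label{res}

\subsection{Motivations from Dynamical Systems}

Let $m\ge0$ and $\theta_1,\dots,\theta_m\in\mathbb R$. Trailing zero coefficients are discarded, so that $\theta_m\ne0$ if $m\ge1$. Put
\[
Q(z)=1-\sum_{i=1}^m\theta_iz^i,\qquad P(z)=(1-z)Q(z),\qquad s=Q(1),\qquad L=P(S).
\]
Then $0\in Lx_n+\lambda_nA(x_n)$ is an implicit multistep scheme modelled on the inclusion $0\in s\dot x+A(x)$.

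Take $H=\mathbb R^2=\mathbb C$ and $A(x)=\ii x$. The continuous trajectories are circles, so any convergence must come from the dissipation of the scheme. We shall see that the total dissipation is measured by $\sum_n\|\Delta^rx_n\|^2$ for a certain integer $r$. For the sampled circle $x_n=\exp(-\ii(\lambda_1+\dots+\lambda_n)/s)$, the two extreme terms in a formal expansion of $\Delta^rx_n$ have sizes $\lambda_n^r$ and $|\Delta^{r-1}\lambda_n|$. This heuristic suggests the criterion and plays no part in the proofs.

\subsection{Proposed Method}

Our standing assumption is
\begin{equation}\label{P}
\varphi(t):=\operatorname{Re}P(e^{\ii t})>0\qquad(0<t<2\pi).
\end{equation}
The function $\varphi$ is even and vanishes at $0$. \emph{We denote the order of this zero by $2r$.}

\begin{algorithm}[H]
\caption{($m$-Step Inertial PPA with Variable Parameters)}\label{alg}
\begin{algorithmic}[1]
\State Take $\theta_1,\dots,\theta_m$ satisfying \eqref{P}, positive numbers $\lambda_1,\lambda_2,\dots$, and starting points $x_{-m},\dots,x_0\in H$.
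\State For $n=0,1,2,\dots$, let
\[
y_n=x_n+\sum_{i=1}^m\theta_i(x_{n+1-i}-x_{n-i}),\qquad x_{n+1}=J^A_{\lambda_{n+1}}(y_n).
\]
\end{algorithmic}
\end{algorithm}

We set $x_n=x_{-m}$ for $n<-m$. With $a_n=(y_{n-1}-x_n)/\lambda_n$, the iteration reads
\begin{equation}\label{rec}
Lx_n=-\lambda_na_n,\qquad a_n\in A(x_n)\qquad(n\ge1).
\end{equation}

\begin{rem}\label{Pnec}
Condition \eqref{P}, a strict form of A-stability, is necessary for convergence on all problems when $\lambda_n\equiv\lambda$. Indeed, suppose that $\operatorname{Re}P(z)\le0$ for some $z\ne1$ with $|z|=1$. Multiplication by $-P(z)/\lambda$ is then maximal monotone on $\mathbb C$, and $x_n=z^{-n}$ is a nonconvergent solution of \eqref{rec}.
\end{rem}

\subsection{Convergence Analysis}

\begin{thm}\label{main}
Assume \eqref{P} and let $\{\lambda_n\}$ be any sequence of positive numbers. The following statements about Algorithm \ref{alg} are equivalent.
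\begin{itemize}
\item[(i)] The proximal parameters satisfy
\begin{equation}\label{crit}
\sum_{n\ge r}\big(\lambda_n^{2r}+|\Delta^{r-1}\lambda_n|^2\big)=\infty.
\end{equation}
\item[(ii)] For every real Hilbert space, every maximal monotone $A$ with $A^{-1}(0)\ne\emptyset$ and all starting points, $\{x_n\}$ converges weakly to a point of $A^{-1}(0)$.
\item[(iii)] For $A(u,v)=(-v,u)$ on $\mathbb R^2$ and all starting points, $x_n\to0$.
\end{itemize}
When they hold, every sequence in (ii) also satisfies $R(x_n)\to0$.
\end{thm}

We prepare the proof with several lemmas. Until further notice, $C$ denotes positive constants that depend only on the inertial coefficients. The first lemma is a case of Dahlquist's theorem \cite{Dah}, proved by the factorization argument of Baiocchi and Crouzeix \cite{BaC}.

\begin{lem}\label{energy}
We have $s>0$, and $Q$ has no zeros in the closed unit disc. There are a real polynomial $T$ with no zeros in that disc and a symmetric positive definite matrix $(v_{ij})_{0\le i,j\le m}$ with $\sum_{i,j}v_{ij}=s$ such that, for every $H$-valued sequence $f$,
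\begin{equation}\label{en}
2\ip{f_n}{Lf_n}=V_n(f)-V_{n-1}(f)+\|T(S)\Delta^rf_n\|^2,
\end{equation}
where $V_n(f)=\sum_{i,j}v_{ij}\ip{f_{n-i}}{f_{n-j}}$.
\end{lem}

\begin{proof}
By the minimum principle, $\operatorname{Re}P>0$ on the closed disc except at $1$. The zero at $1$ is simple, since near a multiple zero $\operatorname{Re}P$ would take negative values inside the disc. Hence $Q$ has no zeros in the closed disc, and $s>0$ because $Q(0)=1$.

By Lemma \ref{FR}, $2\varphi(t)=|U(e^{\ii t})|^2$, where $U(z)=(1-z)^rT(z)$ has degree $m+1$ and $T$ has no zeros in the closed disc. The polynomial $P(z)+P(z')-U(z)U(z')$ vanishes on $zz'=1$. Therefore
\[
P(z)+P(z')-U(z)U(z')=(1-zz')\sum_{i,j=0}^mv_{ij}z^i(z')^j
\]
for a real symmetric matrix $(v_{ij})$. Replacing $z^i(z')^j$ by $\ip{f_{n-i}}{f_{n-j}}$ gives \eqref{en}. Taking $z'=1$ gives $\sum_{i,j}v_{ij}z^i=Q(z)$, so the entries have sum $s$.

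For a scalar sequence with $f_n=0$ for $n\ge1$, summing \eqref{en} yields $V_0(f)=\sum_{n=1}^{m+1}|U(S)f_n|^2$. If this is zero, the terms $n=m+1,m,\dots,1$ successively give $f_0=f_{-1}=\dots=f_{-m}=0$. Thus the matrix is positive definite.
\end{proof}

It follows that $Q(S)$ and $T(S)$ are invertible on every $\ell^\gamma(\mathbb Z;H)$, $1\le\gamma\le\infty$. We write
\begin{equation}\label{ci}
\frac1{Q(z)}=\sum_{i\ge0}c_iz^i,\qquad c_0=1,\qquad s\sum_ic_i=1,\qquad |c_i|\le C\rho^i,
\end{equation}
with $0<\rho<1$. It also follows that
\begin{equation}\label{Vn}
\big|V_n(f)-s\|f_n\|^2\big|\le C\max_{0\le i\le m}\|f_{n-i}\|\,\max_{0\le i\le m}\|\Delta f_{n-i}\|.
\end{equation}

\begin{lem}\label{basic}
Let $\{x_n\}$ be generated by Algorithm \ref{alg} and let $x^*\in A^{-1}(0)$. Put $D=\max_{-m\le i\le0}\|x_i-x^*\|$ and $g_n=\ip{x_n-x^*}{a_n}\ge0$. Then
\[
\sup_n\|x_n-x^*\|\le CD,\qquad\sum_{n\ge1}\lambda_ng_n\le CD^2,\qquad\|\Delta^jx\|_{2r/j}\le CD\quad(1\le j\le r).
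\]
Moreover, $\lim_n\|x_n-x^*\|$ exists.
\end{lem}

\begin{proof}
After a translation, $x^*=0$. By \eqref{rec} and \eqref{en},
\begin{equation}\label{dec}
V_n(x)+\|T(S)\Delta^rx_n\|^2+2\lambda_ng_n=V_{n-1}(x)\qquad(n\ge1).
\end{equation}
This gives the first two bounds and $\|T(S)\Delta^rx\|_2\le CD$. Hence $\|\Delta^rx\|_2\le CD$, and Lemma \ref{GN} with $\alpha=\infty$, $\beta=2$ gives the remaining bounds. In particular, $\Delta x_n\to0$. Since $V_n(x)$ converges, so does $\|x_n\|$, by \eqref{Vn}.
\end{proof}

The next lemma will give the necessity of \eqref{crit}.

\begin{lem}\label{rot}
There is $\varepsilon_0>0$, depending only on the inertial coefficients, with the following property. Let $(\nu_n)_{n\in\mathbb Z}$ be a real sequence vanishing for $n\le M$, with
\[
\Lambda:=\|\nu\|_{2r}+\|\Delta^{r-1}\nu\|_2\le\varepsilon_0.
\]
If $x_n\in\mathbb C$ is defined by $x_n=1$ for $n\le M$ and $Lx_n=-\ii\nu_nx_n$ for $n>M$, then $|x_n|\ge1/2$ for all $n$.
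\end{lem}

\begin{proof}
Assume $\Lambda\le1$. Here $\ip{x_n}{Lx_n}=0$, so \eqref{en} gives $V_n(x)\le V_M(x)=s$ and $\|x\|_\infty\le C$. By the hypothesis and Lemma \ref{GN}, $\|\Delta^l\nu\|_{2r/(l+1)}\le C\Lambda$ for $0\le l\le r-1$. Since $\Delta^jx=-\ii Q(S)^{-1}\Delta^{j-1}(\nu x)$, the Leibniz rule and H\"older's inequality give
\[
\|\Delta^jx\|_{2r/j}\le C\sum_{l=0}^{j-1}\|\Delta^l\nu\|_{2r/(l+1)}\|\Delta^{j-1-l}x\|_{2r/(j-1-l)}.
\]
By induction, $\|\Delta^jx\|_{2r/j}\le C\Lambda$ for $1\le j\le r$. Now \eqref{en} yields $V_n(x)\ge s-C\Lambda^2$, and \eqref{Vn} yields $|x_n|^2\ge1-C\Lambda$.
\end{proof}

For sufficiency we shall average the iterates by solving $Lp_n=\lambda_n(x_n-p_n)$. The weights of this average can be negative, so we compare them with positive ones. Let $1\le M<N\le\infty$. For $k\in[M,N]$ and $n\le N$, define $K_{nk}$ and $\hK_{nk}$ by
\begin{equation}\label{K}
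\begin{gathered}
K_{nk}=\mathbf 1_{\{k=M\}}\quad(n\le M),\qquad
(L+\lambda_n)K_{nk}=\lambda_n\mathbf 1_{\{k=n\}}\quad(n>M),\\
\hK_{nk}=s^{-1}Q(S)K_{nk},
\end{gathered}
\end{equation}
where the operators act on the index $n$. Both kernels vanish for $k>\max\{n,M\}$. Since $L$ annihilates constants, $\sum_kK_{nk}=\sum_k\hK_{nk}=1$. Also,
\[
\hK_{MM}=1,\qquad\hK_{kk}=\frac{\lambda_k}{s(1+\lambda_k)}\quad(k>M).
\]

\begin{lem}\label{ker}
There are $\eta_0\in(0,1]$ and an integer $d\ge1$, depending only on $Q$, such that the following hold whenever $\lambda_n\le\eta_0$ on $(M,N]$.
\begin{itemize}
\item[(a)] For $n\ge k$, we have $0<\hK_{nk}\le C\hK_{kk}$ and $|K_{nk}|\le C\hK_{nk}$.
\item[(b)] For $n>k$, we have $|\hK_{n-1,k}/\hK_{nk}-1|\le\min\{C\lambda_n,1/2\}$.
\item[(c)] For $n\ge k+d$, we have $K_{nk}\ge\hK_{nk}/2$.
\item[(d)] $\sum_{M<n\le N}\lambda_n|K_{nk}|\le C\hK_{kk}$. If $N=\infty$ and $\sum_n\lambda_n=\infty$, then $K_{nk}\to0$ as $n\to\infty$.
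\end{itemize}
\end{lem}

\begin{proof}
By \eqref{ci}, we can choose $\kappa\in(1,3/2)$ and then $d$ so that
\[
s\sum_{i\ge0}|c_i|(\kappa^i-1)\le\frac14,\qquad s\sum_{i>d}|c_i|\kappa^i\le\frac14.
\]
Fix $k$ and put $h_n=\hK_{nk}$. Then $K_{nk}=s\sum_ic_ih_{n-i}$. For $n>k$ we have $s\Delta h_n=-\lambda_nK_{nk}$, that is,
\begin{equation}\label{hrec}
(1+\lambda_n)h_n=h_{n-1}-\lambda_n\sum_{i\ge1}c_ih_{n-i}.
\end{equation}
We claim that, for $n\ge k$, $h_n>0$ and $0\le h_{n-i}\le\kappa^ih_n$ for all $i\ge0$. This is clear for $n=k$. If it holds at $n-1$, then \eqref{hrec} gives $|h_n-h_{n-1}|\le C\lambda_nh_{n-1}$. For small $\eta_0$ it follows that $h_n>0$ and $\kappa^{-1}\le h_{n-1}/h_n\le\kappa$. This proves the claim, (b), and $|K_{nk}|\le Ch_n$.

Let $n\ge k+d$. Then $|h_{n-i}-h_n|$ is at most $(\kappa^i-1)h_n$ for $i\le d$, and at most $\kappa^ih_n$ for $i>d$. Hence $|K_{nk}-h_n|\le h_n/2$, which proves (c). For these $n$,
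\[
s(h_{n-1}-h_n)=\lambda_nK_{nk}\ge\lambda_nh_n/2.
\]
For $k\le n\le k+d$ we have $h_n\le\kappa^dh_k$. The rest of (a) and the bound in (d) follow by telescoping. Finally, $h_n$ is eventually decreasing and $\sum_n\lambda_nh_n<\infty$, which gives the limit in (d).
\end{proof}

We now fix a sequence generated by Algorithm \ref{alg} and translate a solution $x^*$ to $0$. From here through Lemma \ref{dich}, constants $C$ may also depend on the number $D$ of Lemma \ref{basic}. They never depend on $M$, $N$, $\eta$ or $\varepsilon$. Constants $C_\varepsilon$ may depend in addition on $\varepsilon$. By Lemma \ref{basic},
\[
\chi_M:=\sum_{n>M}\lambda_ng_n+\sum_{j=1}^r\|\Delta^jx\|_{2r/j,[M-m,\infty)}\longrightarrow0\qquad(M\to\infty).
\]
Call $(M,N]$ an \emph{$\eta$-window} if $0<\eta\le\eta_0$, $\chi_M\le\eta$, and $\lambda_n\le\eta$ on $(M,N]$. On such a window consider the following points of the graph of $A$:
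\[
(\xi_M,\zeta_M)=\big(J_1^A(x_M),\,x_M-J_1^A(x_M)\big),\qquad(\xi_k,\zeta_k)=(x_k,a_k)\quad(k>M).
\]
For $n\le N$ define
\begin{gather*}
p_n=\sum_kK_{nk}\xi_k,\qquad b_n=\sum_kK_{nk}\zeta_k,\qquad G_n=\sum_kK_{nk}\ip{\xi_k}{\zeta_k},\\
E_n=\sum_{l<k}K_{nk}K_{nl}\mu_{kl},\qquad\text{where }\mu_{kl}=\ip{\xi_k-\xi_l}{\zeta_k-\zeta_l}\ge0.
\end{gather*}
Define $\widehat p_n,\widehat b_n,\widehat G_n,\hE_n$ in the same way with $\hK$ in place of $K$. The first three are obtained from $p,b,G$ by applying $s^{-1}Q(S)$. Lemma \ref{transp} gives
\begin{equation}\label{E}
E_n=G_n-\ip{p_n}{b_n},\qquad 0\le\hE_n=\widehat G_n-\ip{\widehat p_n}{\widehat b_n}.
\end{equation}
Finally, put
\begin{gather*}
q_n=x_n-p_n,\qquad e_n=q_n+b_n,\qquad W_n=\|x_n\|^2-\|p_n\|^2,\qquad\beta=R(x_M)+\eta,\\
\tau_n=\max_{0\le i\le m}\big(\|e_{n-i}\|+|G_{n-i}|+\|\Delta x_{n-i}\|+\|\Delta p_{n-i}\|\big).
\end{gather*}
Note that $\|q_M\|=R(x_M)$ and $\beta\le C$. By \eqref{K}, $Lb_n=\lambda_n(a_n-b_n)$ on $(M,N]$, and similarly for $p$. Together with \eqref{rec}, this gives
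\begin{equation}\label{filt}
Lp_n=\lambda_nq_n,\qquad Le_n=-\lambda_ne_n\qquad(M<n\le N).
\end{equation}

\begin{lem}\label{avg}
On an $\eta$-window, $\|p_n\|+\|q_n\|\le C$ and $\|\Delta p_n\|\le C\eta$ for all $n\le N$, and
\begin{equation}\label{err}
\sum_{M<n\le N}\lambda_n(\|e_n\|+|G_n|)\le C\beta.
\end{equation}
For $M\le n\le N$, we have $\tau_n\le C\beta$, $\hE_n\le C$, and
\begin{equation}\label{RW}
R(x_n)^2-C\tau_n\le W_n\le C\|q_n\|.
\end{equation}
If $N=\infty$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then $\tau_n\to0$.
\end{lem}

\begin{proof}
The $\xi_k$ are bounded and $\sum_k|K_{nk}|\le C$, so $p$ and $q$ are bounded. We have $\Delta p=Q(S)^{-1}Lp$, and $Lp_n=0$ for $n\le M$. Thus \eqref{filt} gives $\|\Delta p_n\|\le C\eta$.

For $M-m\le n\le M$ we have $e_n=x_n-x_M+2\zeta_M$, whose norm is at most $C\beta$. In the equation for $e$ in \eqref{filt}, move the terms containing these initial values to the right side. This produces a forcing term $f_n$, supported in $(M,M+m+1]$, with $\|f_n\|\le C\beta$. Hence
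\[
e_n=\sum_{M<k\le\min\{n,M+m+1\}}\frac{K_{nk}}{\lambda_k}f_k\qquad(M<n\le N).
\]
Also $\sum_k\hK_{kk}\ip{\xi_k}{\zeta_k}\le CR(x_M)+C\sum_{k>M}\lambda_kg_k\le C\beta$, and all terms of this sum are nonnegative. Lemma \ref{ker}(a) and (d) now give \eqref{err} and $\tau_n\le C\beta$. Under the hypotheses of the last assertion, they also give $e_n\to0$ and, by dominated convergence, $G_n\to0$. In that case $Lp_n\to0$, so $\Delta p_n\to0$ and $\tau_n\to0$.

By the definition of $\tau_n$ and \eqref{E},
\[
\|\widehat p_n-p_n\|+\|\widehat b_n+q_n\|+|\hE_n-\ip{p_n}{q_n}|\le C\tau_n.
\]
In particular, $\hE_n\le C$ and $\ip{p_n}{q_n}\ge-C\tau_n$. Apply Lemma \ref{transp} with the nonnegative weights $\hK_{nk}$, with $v=J_1^A(x_n)$, and with $w=x_n-v\in A(v)$. Since $p_n-v=w-q_n$, monotonicity gives
\[
0\le\ip{\widehat p_n-v}{\widehat b_n-w}+\hE_n\le\|q_n\|^2-R(x_n)^2+\ip{p_n}{q_n}+C\tau_n.
\]
As $W_n=\|q_n\|^2+2\ip{p_n}{q_n}$, both inequalities in \eqref{RW} follow.
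\end{proof}

The next lemma is the main estimate. It shows that $W_n$ is almost nonincreasing as long as $q_n$ stays away from zero, regardless of the length of the interval.

\begin{lem}\label{key}
For every $\varepsilon>0$ there is $\eta_\varepsilon\in(0,\eta_0]$ with the following property. Let $\cI=(n_1,n_2]$ be a finite interval in an $\eta$-window $(M,N]$, where $\eta\le\eta_\varepsilon$. If $\|q_n\|\ge\varepsilon$ on $\cI$, then
\begin{gather}
W_{n_2}\le W_{n_1}+CR(x_M)+C_\varepsilon\eta,\label{key1}\\
\sum_{n_1+r<n\le n_2}\big(\lambda_n^{2r}+|\Delta^{r-1}\lambda_n|^2\big)\le C_\varepsilon\eta.\label{key2}
\end{gather}
The constants do not depend on $\cI$.
\end{lem}

\begin{proof}
Put
\[
\sigma_n=\lambda_n\|q_n\|^2-\ip{q_n}{Lx_n},\qquad Z=\sum_{n\in\cI}\lambda_n\hE_n,\qquad\omega=\Big(\eta^2+\sum_{n\in\cI}\sigma_n^2\Big)^{1/(2r)}.
\]
Since $q$ is bounded, $|\sigma_n|\le C\eta$ on $\cI$. We shall bound $\omega$ in terms of $Z$, and then $Z$ in terms of $\omega$.

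\medskip\noindent
\emph{Step 1: consequences of monotonicity.}
Let $F_n=\hK_{nn}\sum_{l<n}\hK_{nl}\mu_{nl}\ge0$ for $n\in(M,N]$, and let $F_n=0$ for $n\le M$. Thus $F_n$ is the part of $\hE_n$ with $k=n$. Lemma \ref{ker}(b) gives $\hE_{n-1}\le(1+C\lambda_n)(\hE_n-F_n)$, and so
\[
F_n\le\hE_n-\hE_{n-1}+C\lambda_n\hE_n.
\]
Since $0\le\hE_n\le C$, we obtain
\begin{equation}\label{F}
F_n\le C\quad(n\le N),\qquad\sum_{n\in\cI}F_n\le C(1+Z).
\end{equation}
By \eqref{rec} and Lemma \ref{transp}, with weights $K_{nk}$ and $(v,w)=(x_n,a_n)$,
\[
\sigma_n=\lambda_n\ip{q_n}{a_n-b_n+e_n}=\lambda_n\Big(\sum_{l<n}K_{nl}\mu_{nl}-E_n+\ip{q_n}{e_n}\Big).
\]
Lemma \ref{ker}(a) and $\lambda_n\le C\hK_{nn}$ show that $|\sigma_n|\le C(F_n+\lambda_n\hE_n+\lambda_n\|e_n\|)$. Using \eqref{err}, \eqref{F} and $|\sigma_n|\le C\eta$, we conclude that
\begin{equation}\label{om}
\omega^{2r}\le C\eta(1+Z).
\end{equation}

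\medskip\noindent
\emph{Step 2: the energy of the averages.}
Consider a pair $l<k\le n$ in the sum defining $E_n$. If $k\le n-d$, then $K_{nk}K_{nl}\ge\frac14\hK_{nk}\hK_{nl}$ by Lemma \ref{ker}(c). If $k>n-d$, then $|K_{nk}K_{nl}|+\hK_{nk}\hK_{nl}\le C\hK_{kk}\hK_{kl}$ by Lemma \ref{ker}(a) and (b). Therefore
\[
E_n\ge\frac14\hE_n-C\sum_{n-d<k\le n}F_k.
\]
By \eqref{F}, for sufficiently small $\eta$,
\[
\sum_{n\in\cI}\lambda_nE_n\ge\frac Z4-C\eta(1+Z)\ge\frac Z8-C\eta.
\]
On the other hand, \eqref{E} and \eqref{filt} give $\lambda_nE_n=\lambda_n(G_n-\ip{p_n}{e_n})+\ip{p_n}{Lp_n}$. Summing and using \eqref{en} and \eqref{err}, we get
\begin{equation}\label{ZV}
\frac Z4+V_{n_1}(p)-V_{n_2}(p)\le C\beta+\sum_{n\in\cI}\|T(S)\Delta^rp_n\|^2.
\end{equation}

\medskip\noindent
\emph{Step 3: differences of $p$ and $\lambda$.}
For $1\le j\le r$, the bounds $\eta\le1$ and $|\sigma_n|\le C$ give
\begin{equation}\label{scale}
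\eta\le\eta^{j/r}\le\omega^j,\qquad\|\sigma\|_{2r/j,\cI}\le C\|\sigma\|_{2,\cI}^{j/r}\le C\omega^j.
\end{equation}
For $0\le j\le r$, call a sequence $f$ on $\cI$, with values in a normed space, \emph{$j$-regular} if
\[
\|\Delta^if\|_{2r/i,(n_1+i,n_2]}\le C_\varepsilon\omega^i\qquad(0\le i\le j).
\]
Bounded bilinear products preserve $j$-regularity, by \eqref{leib} and H\"older's inequality. If a $j$-regular scalar sequence satisfies $f\ge\varepsilon^2$, then $1/f$ is $j$-regular. This follows by induction on $i$ from
\[
f\,\Delta^i(1/f)=-\sum_{l=1}^i\binom il(\Delta^lf)\,S^l\Delta^{i-l}(1/f)\qquad(i\ge1).
\]
The sequence $x$ is $r$-regular, by $\chi_M\le\eta$ and \eqref{scale}. The sequence $p$ is $0$-regular.

Suppose that $p$ is $(j-1)$-regular, where $1\le j\le r$. Then $q$ is $(j-1)$-regular, and so are $q/\|q\|^2$ and the sequence of operators $\Pi_n=\ip{q_n}{\cdot\,}q_n/\|q_n\|^2$. The definition of $\sigma_n$ and \eqref{filt} give, on $\cI$,
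\begin{equation}\label{solve}
\lambda_n=\frac{\sigma_n}{\|q_n\|^2}+\Big\langle\frac{q_n}{\|q_n\|^2},Lx_n\Big\rangle,\qquad Lp_n=\frac{\sigma_nq_n}{\|q_n\|^2}+\Pi_nLx_n.
\end{equation}
Apply $\Delta^{j-1}$ and take $\ell^{2r/j}$ norms over $\cI'=(n_1+r,n_2]$. By the triangle inequality and \eqref{scale}, each term containing $\sigma$ contributes at most $C_\varepsilon\|\sigma\|_{2r/j,\cI}\le C_\varepsilon\omega^j$. Expand the other terms by \eqref{leib}. For $0\le l\le j-1$,
\[
\|S^l\Delta^{j-1-l}Lx\|_{2r/(j-l),\cI'}=\|S^lQ(S)\Delta^{j-l}x\|_{2r/(j-l),\cI'}\le C\eta\le C\omega^{j-l},
\]
and the accompanying factor has $\ell^{2r/l}$ norm at most $C_\varepsilon\omega^l$. Hence
\begin{equation}\label{reg}
\|\Delta^{j-1}\lambda\|_{2r/j,\cI'}+\|\Delta^{j-1}Lp\|_{2r/j,\cI'}\le C_\varepsilon\omega^j.
\end{equation}
Now write $\Delta^jp_n=\sum_{i\ge0}c_i\Delta^{j-1}Lp_{n-i}$. Since $\|Lp_k\|\le C\eta$ for all $k\le N$, the terms with $n-i\le n_1+r$ have total norm at most $C\eta\min\{1,\rho^{\,n-n_1-r}\}$. Young's convolution inequality and \eqref{reg} bound the remaining terms. We obtain
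\[
\|\Delta^jp\|_{2r/j,\cI}\le C\eta+C_\varepsilon\omega^j\le C_\varepsilon\omega^j,
\]
so $p$ is $j$-regular. By induction, this bound and \eqref{reg} hold for $1\le j\le r$. Since also $\|\Delta^rp_n\|\le C\eta$ for $n\le n_1$,
\begin{equation}\label{diss}
\sum_{n\in\cI}\|T(S)\Delta^rp_n\|^2\le C_\varepsilon\omega^{2r}.
\end{equation}

\medskip\noindent
\emph{Step 4: conclusion.}
Since $V_n(p)$ is bounded, \eqref{om}, \eqref{ZV} and \eqref{diss} give $Z\le C+C_\varepsilon\eta(1+Z)$. The number $Z$ is finite because $\cI$ is finite. For small $\eta_\varepsilon$ we therefore have $Z\le C$, and then $\omega^{2r}\le C\eta$. Taking $j=1$ and $j=r$ in \eqref{reg} proves \eqref{key2}.

Furthermore, \eqref{ZV} now gives $V_{n_1}(p)-V_{n_2}(p)\le C\beta+C_\varepsilon\eta$, while $V_{n_2}(x)\le V_{n_1}(x)$ by \eqref{dec}. By \eqref{Vn}, $|V_n(x)-V_n(p)-sW_n|\le C\eta$ for $M\le n\le N$. These three estimates prove \eqref{key1}.
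\end{proof}

\begin{lem}\label{dich}
For arbitrary positive $\lambda_n$, the following hold.
\begin{itemize}
\item[(a)] If $\liminf_nR(x_n)=0$, then $R(x_n)\to0$ and $\{x_n\}$ converges weakly to a point of $A^{-1}(0)$.
\item[(b)] If $\liminf_nR(x_n)>0$, then the series in \eqref{crit} converges.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{rec} and Lemma \ref{basic},
\begin{equation}\label{lR}
\lambda_nR(x_n)\le\|Lx_n\|\longrightarrow0.
\end{equation}

(a) Fix $\varepsilon\in(0,1)$. For a large index $N$ with $R(x_N)>\varepsilon$, let $M$ be the last index before $N$ with $R(x_M)\le\varepsilon$. The hypothesis ensures that $M$ exists and tends to infinity with $N$. By \eqref{lR}, $(M,N]$ is an $\eta$-window for large $N$, where
\[
\eta=\max\Big\{\chi_M,\ \varepsilon^{-1}\sup_{n>M}\|Lx_n\|\Big\}\longrightarrow0.
\]
Since $\|q_M\|\le\varepsilon$, there is a last index $n_1\in[M,N]$ with $\|q_{n_1}\|\le\varepsilon$. By \eqref{RW}, $W_{n_1}\le C\varepsilon$. If $n_1<N$, apply \eqref{key1} to $(n_1,N]$. In either case $W_N\le C\varepsilon+C_\varepsilon\eta$. Using \eqref{RW} and $\tau_N\le C(\varepsilon+\eta)$, we get
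\[
R(x_N)^2\le C\varepsilon+C_\varepsilon\eta.
\]
Consequently $\limsup_nR(x_n)^2\le\max\{\varepsilon^2,C\varepsilon\}$. As $C$ does not depend on $\varepsilon$, we have $R(x_n)\to0$. Weak convergence follows from Lemmas \ref{opial} and \ref{basic}.

(b) Suppose that $R(x_n)\ge\varrho>0$ for all large $n$. Then $\lambda_n\to0$ by \eqref{lR}. If $\sum_n\lambda_n<\infty$, the conclusion is immediate, so assume $\sum_n\lambda_n=\infty$. Let $\varepsilon=\varrho^2/(2C)$, with $C$ the constant in \eqref{RW}. Choose $M$ so that $(M,\infty)$ is an $\eta_\varepsilon$-window. By Lemma \ref{avg}, $\tau_n\to0$. Hence \eqref{RW} gives an index $n_1\ge M$ with $\|q_n\|\ge\varepsilon$ for all $n>n_1$. Letting $n_2\to\infty$ in \eqref{key2} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{dich}, (i) implies both (ii) and $R(x_n)\to0$. Clearly (ii) implies (iii).

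Suppose that (i) fails. Then $\lambda_n\to0$. Put $\nu_n=\lambda_n$ for $n>M$ and $\nu_n=0$ otherwise. The truncation affects only $r-1$ of the differences $\Delta^{r-1}\lambda_n$ with $n>M$, so $\|\nu\|_{2r}+\|\Delta^{r-1}\nu\|_2\to0$ as $M\to\infty$. For large $M$, Lemma \ref{rot} therefore provides $(x_n)_{n\ge M-m}$ with $|x_n|\ge1/2$ and $Lx_n=-\ii\lambda_nx_n$ for $n>M$. Since $P$ has degree exactly $m+1$, the same equation for $n=M,M-1,\dots,1$ can be solved successively for $x_{n-m-1}$. This produces starting points for which (iii) fails.
\end{proof}

\begin{rem}
(a) The coefficients in \eqref{ISreg} satisfy \eqref{P} with $r=1$; see Example \ref{ex1}. Thus Theorem \ref{main} contains the weak convergence theorem of \cite{IS}. The arbitrary first extrapolated point allowed there only shifts the starting index. For $m=0$ we recover the criterion \eqref{BLc} of \cite{BL}.

(b) If $\{\lambda_n\}$ is monotone, then \eqref{crit} is equivalent to $\sum_n\lambda_n^{2r}=\infty$, because a bounded monotone sequence has summable differences.
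\end{rem}

We next give a non-asymptotic bound for the residuals $a_n\in A(x_n)$.

\begin{thm}\label{rate}
Assume \eqref{P} and put $\Lambda_n=(\sum_{k=1}^n\lambda_k^{2r})^{1/(2r)}$. There are constants $c,C>0$, depending only on the inertial coefficients, with the following properties. With $D$ as in Lemma \ref{basic}, Algorithm \ref{alg} satisfies
\[
\min_{1\le k\le n}\|a_k\|\le\frac{CD}{\Lambda_n}\qquad(n\ge1).
\]
If $r=1$, or if $\{\lambda_k\}$ is monotone, then for each $n$ there is a problem in $\mathbb R^2$ with $D=1$ and $\min_{1\le k\le n}\|a_k\|\ge c/\Lambda_n$.
\end{thm}

\begin{proof}
By \eqref{rec} and Lemma \ref{basic}, $\sum_k\lambda_k^{2r}\|a_k\|^{2r}\le\|Q(S)\Delta x\|_{2r}^{2r}\le(CD)^{2r}$. This gives the upper bound.

For the lower bound let $c'=\varepsilon_0/(1+2^{r-1})$ and $A(x)=\ii c'x/\Lambda_n$ on $\mathbb C$, and take all starting points equal to $1$. Put $\nu_k=c'\lambda_k/\Lambda_n$ for $1\le k\le n$, and $\nu_k=0$ otherwise. Then $\|\nu\|_{2r}=c'$. If $r\ge2$ and $\{\lambda_k\}$ is monotone, then
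\[
\|\Delta^{r-1}\nu\|_2\le2^{r-2}\|\Delta\nu\|_1=2^{r-1}\max_k\nu_k\le2^{r-1}c'.
\]
Thus Lemma \ref{rot} applies in both cases, and $\|a_k\|\ge c'/(2\Lambda_n)$ for $1\le k\le n$.
\end{proof}

\begin{rem}
For $r=1$ and constant $\lambda_n$, the upper bound is the $O(1/n)$ estimate of \cite{IS} for the smallest squared residual, up to the value of the constant.
\end{rem}

\section{Applications}\label{app}

We keep the assumption \eqref{P}. The two applications show that minimization problems admit a weaker condition than \eqref{crit}, whereas Lagrangian saddle-point problems do not.

\subsection{Convex Minimization}

For $m=0$ the following result goes back to \cite{BL}.

\begin{cor}
Algorithm \ref{alg} with $A=\partial f$ converges weakly to a minimizer, for every proper lower semicontinuous convex $f$ that attains its minimum and all starting points, if and only if $\sum_n\lambda_n=\infty$.
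\end{cor}

\begin{proof}
Let $x^*$ minimize $f$. The subgradient inequalities at $J_1^A(x_n)$ and at $x_n$ give
\[
R(x_n)^2\le f(x_n)-f(J_1^A(x_n))\le f(x_n)-f(x^*)\le g_n.
\]
If $\sum_n\lambda_n=\infty$, Lemma \ref{basic} yields $\liminf_nR(x_n)=0$, and Lemma \ref{dich}(a) applies.

If $\sum_n\lambda_n<\infty$, take $f(x)=x^2/2$ on $\mathbb R$ and run the iteration from $x_n=1$, $n\le M$. By Lemma \ref{basic}, the iterates are bounded uniformly in $M$. Hence $\|\Delta x\|_1\le C\sum_{n>M}\lambda_n<1/2$ for large $M$, and $x_n\not\to0$. Starting points are obtained by solving backwards, as in the proof of Theorem \ref{main}.
\end{proof}

\subsection{Version of the Proximal Method of Multipliers}

Let $H_1,H_2$ be real Hilbert spaces, let $f$ be proper, lower semicontinuous and convex on $H_1$, let $B:H_1\to H_2$ be bounded and linear, and let $b\in H_2$. For the problem $\min\{f(u):Bu=b\}$, the Kuhn--Tucker pairs are the zeros of the maximal monotone operator
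\[
A(u,v)=(\partial f(u)+B^*v)\times\{b-Bu\}.
\]
Write $x_n=(u_n,v_n)$ and $y_n=(\bar u_n,\bar v_n)$. The resolvent step of Algorithm \ref{alg} is then the step of Rockafellar's proximal method of multipliers \cite{Roc2}:
\begin{align*}
u_{n+1}&=\operatorname*{argmin}_u\Big\{f(u)+\ip{\bar v_n}{Bu-b}+\frac{\lambda_{n+1}}2\|Bu-b\|^2+\frac{\|u-\bar u_n\|^2}{2\lambda_{n+1}}\Big\},\\
v_{n+1}&=\bar v_n+\lambda_{n+1}(Bu_{n+1}-b).
\end{align*}
The two-step version with a constant penalty is considered in \cite{IS}.

\begin{cor}
This method converges weakly to a Kuhn--Tucker pair, for every problem that has one and all starting points, if and only if \eqref{crit} holds. In that case $\|Bu_n-b\|\to0$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{main}. If $(u',v')=J_1^A(x_n)$, then $b-Bu'=v_n-v'$, so $\|Bu_n-b\|\le(1+\|B\|)R(x_n)\to0$. For necessity take $H_1=H_2=\mathbb R$, $f=0$, $B=-1$ and $b=0$. This gives the operator in Theorem \ref{main}(iii).
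\end{proof}

\section{Illustrations}\label{ill}

\begin{exm}\label{ex1}
Consider the two-step method, with $(\theta_1,\theta_2)=(\theta,\delta)$. For $u=\cos t$, we have $\varphi(t)=(1-u)\psi(u)$, where
\[
\psi(u)=1-\theta(1+2u)+\delta(1-2u-4u^2).
\]
Under \eqref{ISreg}, $\psi(u)\ge1-3\theta-\frac54|\delta|>0$ on $[-1,1]$, so \eqref{P} holds with $r=1$.

For general coefficients put
\[
\kappa_0=1-3\theta-5\delta,\qquad\kappa_1=1-\theta+5\delta,\qquad\kappa_2=1+\theta-\delta.
\]
Then $\psi(-1)=\kappa_2$, and the substitution $y=\tan^2(t/2)$ gives
\[
(1+y)^2\psi(\cos t)=\kappa_0+2\kappa_1y+\kappa_2y^2.
\]
Hence \eqref{P} holds exactly when $\kappa_2>0$ and this quadratic is positive for all $y>0$. In that case $r-1$ is its order of vanishing at $y=0$. Table \ref{tab} lists all the possibilities.

\begin{table}[H]
\centering\small
\caption{Exact step size conditions for the two-step method}\label{tab}
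\begin{tabular}{lcl}
\toprule
Inertial coefficients & $r$ & Series that must diverge\\
\midrule
$\kappa_0>0,\ \kappa_2>0,\ \kappa_1>-\sqrt{\kappa_0\kappa_2}$ & 1 & $\sum\lambda_n^2$\\[1mm]
$3\theta+5\delta=1,\ -\frac1{10}<\delta<\frac12$ & 2 & $\sum(\lambda_n^4+|\lambda_n-\lambda_{n-1}|^2)$\\[1mm]
$(\theta,\delta)=(\frac12,-\frac1{10})$ & 3 & $\sum(\lambda_n^6+|\lambda_n-2\lambda_{n-1}+\lambda_{n-2}|^2)$\\
\bottomrule
\end{tabular}
\end{table}
\end{exm}

\begin{exm}
Every $r\ge1$ occurs with $m=r-1$. Indeed, expand $\binom{2r}{r}^{-1}(2-2\cos t)^r=\sum_{j=0}^r\gamma_j\cos jt$ and take $P(z)=\sum_j\gamma_jz^j$. Then $P(0)=1$, $P(1)=0$, and \eqref{P} holds with a zero of order $2r$.
\end{exm}

\begin{exm}
For $\lambda_n=cn^{-\alpha}$ with $c>0$, convergence holds for all problems exactly when $\alpha\le1/(2r)$. Now let $r\ge2$, as for the one-step method with $\theta=1/3$. The parameters $3n^{-1/3}$ satisfy \eqref{BLc}, but the method fails on the plane rotation. The termwise smaller parameters
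\[
\lambda_n=\frac{2+(-1)^n}{\sqrt n}
\]
give convergence for every problem \eqref{incl}, because $|\Delta^{r-1}\lambda_n|\sim2^{r-1}n^{-1/2}$. Thus, unlike \eqref{BLc}, the exact condition need not be preserved when the parameters are increased.
\end{exm}

\section{Conclusion}\label{con}

For every inertial PPA with constant coefficients that converges on all solvable monotone inclusions with a fixed proximal parameter, we have characterized the variable parameters that retain this property. The answer is condition \eqref{crit}, and a single plane rotation is a complete test for it. The inertial coefficients enter only through the integer $r$. We have not treated variable inertial coefficients or relaxation, and the bound in Theorem \ref{rate} concerns the best iterate. Nor do we decide which special nonconstant sequences $\{\lambda_n\}$ give convergence when \eqref{P} fails.

\begin{thebibliography}{99}\small

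\bibitem{AA} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001), 3--11.

\bibitem{AC} H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, \emph{Math. Program.} 184 (2020), 243--287.

\bibitem{BaC} C. Baiocchi and M. Crouzeix, On the equivalence of A-stability and G-stability, \emph{Appl. Numer. Math.} 5 (1989), 19--22.

\bibitem{BCbook} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BC} R. I. Bo\c t and E. R. Csetnek, A hybrid proximal-extragradient algorithm with inertial effects, arXiv:1407.0214.

\bibitem{BL} H. Br\'ezis and P.-L. Lions, Produits infinis de r\'esolvantes, \emph{Israel J. Math.} 29 (1978), 329--345.

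\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter, $\varepsilon$-Enlargements of maximal monotone operators: theory and applications, in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 25--43.

\bibitem{CG} P. L. Combettes and L. E. Glaudin, Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, arXiv:1704.03563.

\bibitem{CM} P. L. Combettes and J. I. Madariaga, Almost supermartingale extensions of Olivier's theorem, arXiv:2607.02489.

\bibitem{Dah} G. Dahlquist, G-stability is equivalent to A-stability, \emph{BIT} 18 (1978), 384--401.

\bibitem{Dong} Q.-L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho and Th. M. Rassias, MiKM: multi-step inertial Krasnosel'ski\u{\i}--Mann algorithm and its applications, \emph{J. Global Optim.} 73 (2019), 801--824.

\bibitem{IJS} O. S. Iyiola, L. O. Jolaoso and Y. Shehu, Three-operator splitting method with two-step inertial extrapolation, arXiv:2410.01099.

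\bibitem{IS} O. S. Iyiola and Y. Shehu, Convergence results of two-step inertial proximal point algorithm, arXiv:2207.09668.

\bibitem{MFP} J. J. Maul\'en, I. Fierro and J. Peypouquet, Inertial Krasnoselskii--Mann iterations, arXiv:2210.03791.

\bibitem{MS} V. Maz'ya and T. Shaposhnikova, On pointwise interpolation inequalities for derivatives, \emph{Math. Bohem.} 124 (1999), 131--148.

\bibitem{Nev} O. Nevanlinna, On the convergence of difference approximations to nonlinear contraction semigroups in Hilbert spaces, \emph{Math. Comp.} 32 (1978), 321--334.

\bibitem{Roc} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{Roc2} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976), 97--116.

\end{thebibliography}

\end{document}
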